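# A Short Proof of the Stein Kernel Thinning Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Dwivedi, and Mackey showed that Stein Kernel Thinning (SKT) turns $n$ biased sample points into $\sqrt n$ equally weighted points with $\widetilde O(n^{-1/2})$ maximum mean discrepancy (MMD) to a target $\mathbb P$, in quadratic time. We give a short, self-contained proof for the same algorithm under the same hypotheses. The compression bound follows from elementary inductions and Hoeffding's lemma, with no auxiliary walk or coupling. The debiasing bound follows from Hölder's inequality, with no limit theorem. A separating hyperplane then improves the debiasing rate for Markov chains from $O(n^{-1/2})$ to $o(n^{-1/2})$ and replaces the spectral analysis previously used for independent samples.

## 1 Introduction

Markov chain samplers often target a distribution $\mathbb Q$ other than the distribution $\mathbb P$ of interest, and they often return more points than a downstream task can afford. Li et al. (2024), hereafter LDM, address both problems by composing Stein thinning (Riabiz et al., 2022) with kernel thinning (Dwivedi and Mackey, 2022, 2024). Their main guarantee has two halves. Their Thm. 3 says that SKT nearly matches the best simplex reweighting of any input, and their Thm. 1 says that this reweighting is accurate for Markov chain input. Both proofs import substantial results, listed in Tab. 1.

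**Table 1: Ingredients of the two analyses.** Theorems are numbered as in LDM.

| Step | LDM and the results they invoke | This paper |
|---|---|---|
| Greedy debiasing (Thm. 3) | Riabiz et al. (2022, Thm. 1) | A one-step recursion (Lem. B.1) |
| Halving (Thm. 3) | An auxiliary self-balancing Hilbert walk, its analysis, and a coupling to the algorithm | Induction on the algorithm itself (Lem. B.2) |
| Reweighting (Thm. 1) | A second kernel space, Harris recurrence, a Hilbert space central limit theorem for mixing sequences, Prokhorov's theorem, a strong law | Hölder's inequality (Lem. A.1) |
| Faster reweighting (Thm. 2) | Mercer expansion, sample splitting, control variates, two Bernstein inequalities | A separating hyperplane (App. A.3) |

We make three simplifications. First, we prove Thm. 3 from scratch. The variance update of kernel halving is controlled by a convex combination of the old variance and the current threshold, and the same expression drives the sub-Gaussian induction. Tracking the greedy error without squaring it also removes a logarithm. Second, we obtain Thm. 1 from one second-moment bound, applied twice. Third, although the main guarantee does not need it, we give a geometric proof of their Thm. 2 and extend it to Markov chains. We do not treat their low-rank and weighted algorithms (Thms. 4–7).

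**Earlier work.** The outline of greedy debiasing, sub-Gaussian halving, and a union bound over a cover is due to LDM and Dwivedi and Mackey (2022). The halving rule descends from Alweiss et al. (2021), who discard runs that cross a fixed threshold and compare the resulting law with a Gaussian through mean-preserving spreads. The recursive use of Hoeffding's lemma comes from the analysis of the auxiliary walk in Dwivedi and Mackey (2024). Sub-Gaussianity on an event is the formulation of Carrell et al. (2025), who change the thresholds and bound MMD through eigenvalues. Newer walks (Aden-Ali, 2026) are different algorithms and do not give a guarantee for SKT.

The averaging step in Lem. B.1 goes back to Jones (1992) and Barron (1993). Lem. A.1 reproves a covariance inequality in the style of Yoshihara (1976), and covariance sums were used to bound MMD by Chérief-Abdellatif and Alquier (2022). Comparing with importance weights follows Liu and Lee (2017) and LDM. App. A.3 is related to the random convex hull arguments of Hayakawa (2021, 2026), the latter of which gives rates under spectral decay.

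**Notation.** All sets and functions are Borel. The kernel $k$ on $\mathbb R^d$ has reproducing kernel Hilbert space $\mathcal H$, with norm $\|\cdot\|$, unit ball $\mathcal B$, and feature map $\varphi(x)=k(x,\cdot)$. Thus $h(x)=\langle h,\varphi(x)\rangle$ for $h\in\mathcal H$. One evaluation of $k$ costs $d_k$. We write $\mu f=\int f\,d\mu$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. As in LDM, the input $\mathcal S_n=(x_i)_{i=1}^n$ is a prefix of an infinite sequence, and big-O bounds hold for large $n$ with constants independent of $n$ and of the parameters $m,\delta$ below.

## 2 Guarantees for Debiased Compression

**Assumption 1 (Mean-zero kernel).** $\mathbb E_{x\sim\mathbb P}\sqrt{k(x,x)}<\infty$, and $\int k(x,y)\,d\mathbb P(y)=0$ for all $x$.

Under this assumption, the MMD between $\sum_i w_i\delta_{x_i}$ and $\mathbb P$ is
$$\mathrm{MMD}(w)=\Big\|\sum_{i=1}^n w_i\varphi(x_i)\Big\|.$$
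Let $\gamma_n$ be its minimum over probability vectors $w$, which LDM call $\mathrm{MMD}_{\mathrm{OPT}}$. The excess MMD is $\Delta\mathrm{MMD}(w)=\mathrm{MMD}(w)-\gamma_n$. We also set
$$K_n=\max_{i\le n}k(x_i,x_i),\qquad R_n=1\vee\max_{i\le n}\|x_i\|_2 .$$

### 2.1 Kernel growth

Let $\mathcal N(r,\varepsilon)$ be the least size of a set $\mathcal C\subset\mathcal B$ such that each member of $\mathcal B$ is within $\varepsilon$ of a member of $\mathcal C$, uniformly on $\{\|x\|_2\le r\}$.

**Assumption 2 ($(\alpha,\beta)$-kernel).** There are constants $\mathfrak C>0$ and $\alpha,\beta\ge0$ such that one of the following bounds holds for all $r>0$ and $\varepsilon\in(0,1)$:
$$\log\mathcal N(r,\varepsilon)\le\mathfrak C(r+1)^\beta\cdot\begin{cases}\log^\alpha(e/\varepsilon)&\text{(LogGrowth)},\\ \varepsilon^{-\alpha},\ \ \alpha<2&\text{(PolyGrowth)}.\end{cases}$$

### 2.2 Debiasing by simplex reweighting

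Geometric ergodicity of a homogeneous $\phi$-irreducible chain is meant, as in LDM, in the sense of the equivalent conditions of Gallegos-Herrada et al. (2023, Thm. 1). We use their condition (xi): there are $C<\infty$, $\rho\in(0,1)$, and $V\ge1$ with $\mathbb QV<\infty$ such that
$$\sup_{|f|\le V}\big|\mathbb E[f(x_{1+r})\mid x_1=x]-\mathbb Qf\big|\le CV(x)\rho^r\quad\text{for all }x\text{ and }r\ge1.\tag{1}$$

**Theorem 1 (Reweighting a biased chain).** Let $k$ satisfy Assumption 1 with $\mathcal H$ separable. Let $(x_i)$ be a geometrically ergodic chain with stationary law $\mathbb Q$ and initial law absolutely continuous with respect to $\mathbb Q$. Suppose that $\xi=d\mathbb P/d\mathbb Q$ exists and that $\mathbb E_{x\sim\mathbb P}[\xi(x)^{2q-1}k(x,x)^q]<\infty$ for some $q>1$. Then $\gamma_n=O(n^{-1/2})$ in probability.

The proof is in App. A.2. LDM take the initial law absolutely continuous with respect to $\mathbb P$, which is a special case because $\mathbb P\ll\mathbb Q$. App. A.3 proves the following refinement.

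**Theorem 2 (Reweighting beats the i.i.d. rate).** Under the hypotheses of Thm. 1, $\sqrt n\,\gamma_n\to0$ in probability. If the points are i.i.d. from $\mathbb Q$, $\xi$ is bounded, and $\mathbb E[k(x_1,x_1)^2]<\infty$, then also $\mathbb E[\gamma_n^2]=o(n^{-1})$.

**Remark 1.** For the second claim, LDM assume a moment of order greater than three. Their statement omits separability, but their proof uses a Mercer theorem for continuous kernels, and continuity implies separability. Some such condition is needed: if $k(x,y)=\mathbf 1_{x=y}$ and $\mathbb P=\mathbb Q$ is atomless, then $\gamma_n^2=1/n$ almost surely.

### 2.3 Compression by Stein Kernel Thinning

We restate the algorithm in terms of $\varphi$. Its randomness is independent of the input, which we regard as fixed.

> **Algorithm 1: SKT.** Input: $\mathcal S_n$, output size $m\le n$, and $\delta\in(0,1)$.
>
> Put $t=\lceil\log_2(n/m)\rceil$ and $N=m2^t$, so that $n\le N<2n$.
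>
> 1. **Debias.** Start with $T_0=0$. For $r=1,\dots,N$, select $y\in\mathcal S_n$ minimizing $\|T_{r-1}+\varphi(y)\|$ and set $T_r=T_{r-1}+\varphi(y)$. List the selected points, with multiplicity, in input order.
> 2. **Split.** Halve the list recursively for $t$ rounds using Alg. 2. A list of length $s$ is halved with $\lambda=\sqrt{2\log(2ts/\delta)}$.
> 3. **Swap.** Keep the resulting list of least MMD, and form a second list from $m$ steps of the rule in step 1. In each list, replace every point in turn by the input point that minimizes MMD. Return the empirical weights $w_{\mathrm{SKT}}$ of the better list.

> **Algorithm 2: Kernel halving.** Input: $y_1,\dots,y_s$ with $s$ even, and $\lambda\ge1$.
>
> Start with $\psi_0=0$ and $\sigma_0=0$. For $i=1,\dots,s/2$, let $f_i=\varphi(y_{2i-1})-\varphi(y_{2i})$, $b_i=\|f_i\|$, and
> $$a_i=\max(\lambda\sigma_{i-1}b_i,\ b_i^2),\qquad \sigma_i^2=\sigma_{i-1}^2+b_i^2\Big(1+\frac{(b_i^2-2a_i)\sigma_{i-1}^2}{a_i^2}\Big)_+ .$$
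> Draw $\eta_i\in\{\pm1\}$ whose conditional mean is $-\langle\psi_{i-1},f_i\rangle/a_i$ clipped to $[-1,1]$, and set $\psi_i=\psi_{i-1}+\eta_if_i$.
>
> The first half receives $y_{2i}$ if $\eta_i=1$ and $y_{2i-1}$ otherwise. The second half receives the other point. A pair with $b_i=0$ is split arbitrarily and leaves $\psi$ and $\sigma$ unchanged.

Step 2 is KT-SPLIT with LDM's choice $\delta_i=\delta/N$. Its usual implementation interleaves the rounds, which does not affect the law of the output. The main theorem is proved in App. B, which is independent of App. A.

**Theorem 3 (Excess MMD of SKT).** Under Assumptions 1 and 2, SKT runs in $O(n^2d_k)$ time. For each $\varepsilon\in(0,1)$, with probability at least $1-\delta$,
$$\Delta\mathrm{MMD}(w_{\mathrm{SKT}})\le\sqrt{\frac{K_n}{n}}+2\varepsilon+\frac1m\sqrt{6K_n\log\frac{8n^2}{\delta}\,\log\frac{2\mathcal N(R_n,\varepsilon)}{\delta}}.\tag{2}$$
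In particular, with probability at least $1-\delta$,
$$\Delta\mathrm{MMD}(w_{\mathrm{SKT}})=O\left(\frac{\sqrt{K_n\log^2(e/\delta)\cdot\log n\cdot R_n^\beta G_m^\alpha}}{\min(m,\sqrt n)}\right),\tag{3}$$
where $G_m=1+\log m$ for LogGrowth kernels and $G_m=m$ for PolyGrowth kernels.

**Example 1.** Take a LogGrowth kernel, $m=\lceil\sqrt n\rceil$, and a chain as in Thm. 1 for which $R_n$ and $K_n$ grow polylogarithmically. Adding the bounds of Thms. 1 and 3 gives $\mathrm{MMD}(w_{\mathrm{SKT}})=\widetilde O(n^{-1/2})$ with high probability.

## 3 Conclusions and Future Work

The SKT guarantee needs only elementary inequalities and a finite cover. We have not optimized (2): its greedy term is smaller than in the explicit bound of LDM's appendix, and its halving term is somewhat larger. Thm. 2 gives no rate beyond $o(n^{-1/2})$, and a quantitative version for biased Markov chains would be a natural next step.

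## A Analysis of Simplex Reweighting

### A.1 A second-moment bound

**Lemma A.1 (Sums along a stationary chain).** Let $(x_i)$ be a stationary chain satisfying (1), and let $q>1$. If $F$ takes values in a separable Hilbert space, $\mathbb Q\|F\|^{2q}<\infty$, and $\mathbb QF=0$, then
$$\mathbb E\Big\|\sum_{i=1}^nF(x_i)\Big\|^2\le C'n\,\big(\mathbb Q\|F\|^{2q}\big)^{1/q},$$
where $C'$ depends only on the chain and $q$.

*Proof.* Let $J_r$ be the law of $(x_1,x_{1+r})$, let $J=\mathbb Q\otimes\mathbb Q$, and put $g(x,y)=\langle F(x),F(y)\rangle$. Then $Jg=0$. By Cauchy–Schwarz, $J_r|g|^q$ and $J|g|^q$ are both at most $\mathbb Q\|F\|^{2q}$.

The measure $|J_r-J|$ is dominated by $J_r+J$. By (1), its total mass is at most $C_0\rho^r$ for some constant $C_0$ and all $r\ge0$. Hölder's inequality for this measure gives
$$|J_rg|\le\int|g|\,d|J_r-J|\le(C_0\rho^r)^{1-1/q}\big(2\,\mathbb Q\|F\|^{2q}\big)^{1/q}.$$
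The second moment is at most $2n\sum_{r\ge0}|J_rg|$, and summing the geometric series proves the claim. ∎

### A.2 Proof of Thm. 1: Reweighting a biased chain

First let the chain be stationary. Put
$$F=\xi\varphi,\qquad Z_n=\sum_{i\le n}F(x_i),\qquad W_n=\sum_{i\le n}\xi(x_i).$$
When $W_n>0$, the weights $\xi(x_i)/W_n$ show that $\gamma_n\le\|Z_n\|/W_n$.

By hypothesis, $\mathbb QF=\mathbb P\varphi=0$ and $\mathbb Q\|F\|^{2q}=\mathbb E_{x\sim\mathbb P}[\xi(x)^{2q-1}k(x,x)^q]<\infty$. Lem. A.1 therefore gives $\mathbb E\|Z_n\|^2=O(n)$. For the denominator, let $c=\mathbb Q(\xi\wedge1)>0$ and apply Lem. A.1 to the bounded function $(\xi\wedge1)-c$. Chebyshev's inequality yields
$$\Pr(W_n<cn/2)=O(1/n).\tag{4}$$
Hence $\gamma_n=O(n^{-1/2})$ in probability.

Now let $x_1$ have density $p_1$ with respect to $\mathbb Q$. For every event $A$ determined by the chain and every $M>0$,
$$\Pr(A)=\mathbb E_{\mathrm{stat}}[p_1(x_1);A]\le M\,{\Pr}_{\mathrm{stat}}(A)+\mathbb Q(p_1\mathbf 1_{p_1>M}).\tag{5}$$
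The last term does not depend on $A$ and vanishes as $M\to\infty$. So boundedness in probability and convergence in probability both carry over from the stationary chain. ∎

### A.3 Proof of Thm. 2: Reweighting beats the i.i.d. rate

By (5), we may assume stationarity. We keep the notation of App. A.2.

**Step 1. Separate the convex hull from the origin.** Let $z_n$ be the point of least norm in the convex hull of $\varphi(x_1),\dots,\varphi(x_n)$, so that $\|z_n\|=\gamma_n$. Set $h_n=z_n/\gamma_n$, or $h_n=0$ if $\gamma_n=0$. Optimality gives $\langle z_n,\varphi(x_i)-z_n\rangle\ge0$, and hence $h_n(x_i)\ge\gamma_n\ge0$ for $i\le n$. Multiply by $\xi(x_i)$ and sum. For any orthogonal projection $\Pi$, this gives
$$\frac{\gamma_nW_n}{\sqrt n}\le\frac{\langle h_n,Z_n\rangle}{\sqrt n}\le\|\Pi h_n\|\frac{\|Z_n\|}{\sqrt n}+\frac{\|(I-\Pi)Z_n\|}{\sqrt n}.\tag{6}$$

**Step 2. Identify the weak limits of $h_n$.** Let $D\subset\mathcal H$ be the support of the law of $F(x_1)$, and let $\mathcal H_0$ be its closed span. Lem. A.1, applied to centered indicators, shows that the chain almost surely visits any given set of positive $\mathbb Q$-measure. Since $\mathcal H$ has a countable base, $\{F(x_i)\}_{i\ge1}$ is almost surely a dense subset of $D$.

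On this event, let $h$ be a weak subsequential limit of $(h_n)$. Then $\langle h,F(x_i)\rangle\ge0$ for every $i$, so $\langle h,\cdot\rangle\ge0$ on $D$. This continuous function has mean $\langle h,\mathbb QF\rangle=0$, so it vanishes on $D$. Thus $h\perp\mathcal H_0$. Every subsequence of $(h_n)$ has a weakly convergent subsequence. It follows that $\|\Pi h_n\|\to0$ almost surely whenever $\Pi$ projects onto a finite-dimensional subspace of $\mathcal H_0$.

**Step 3. Pass to the limit.** For such a $\Pi$, the first term on the right of (6) tends to zero in probability. By Lem. A.1, the second has mean square at most $C'(\mathbb Q\|(I-\Pi)F\|^{2q})^{1/q}$ for every $n$. Since $F\in\mathcal H_0$ almost everywhere, dominated convergence lets us choose $\Pi$ to make this arbitrarily small. So $\gamma_nW_n/\sqrt n\to0$ in probability, and (4) proves the first claim.

In the i.i.d. case, take $q=2$. In the expansion of $\|Z_n\|^4$, any term in which some index appears exactly once has mean zero. Hence $\mathbb E\|Z_n\|^4\le3n^2\,\mathbb Q\|F\|^4$. By Cauchy–Schwarz and bounded convergence, the first term on the right of (6) now tends to zero in $L^2$, and so $\mathbb E[\gamma_n^2W_n^2]=o(n)$.

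Finally, $\gamma_n^2\le k(x_1,x_1)$, and Hoeffding's inequality gives $\Pr(W_n<n/2)\le e^{-n/(2\|\xi\|_\infty^2)}$. Splitting on this event,
$$\mathbb E[\gamma_n^2]\le\frac4{n^2}\mathbb E[\gamma_n^2W_n^2]+\sqrt{\mathbb E[k(x_1,x_1)^2]}\;e^{-n/(4\|\xi\|_\infty^2)}=o(n^{-1}).\qquad∎$$

## B Analysis of Stein Kernel Thinning

Throughout, $K=K_n$ and $\gamma=\gamma_n$.

### B.1 Greedy debiasing

**Lemma B.1 (Greedy error).** In step 1 of SKT, $\|T_r\|\le r\gamma+\sqrt{rK}$ for every $r$.

*Proof.* Let $w$ be a probability vector attaining $\gamma$. A minimum is at most an average, so
$$\|T_{r+1}\|^2\le\sum_iw_i\|T_r+\varphi(x_i)\|^2\le\|T_r\|^2+2\gamma\|T_r\|+K\le(\|T_r\|+\gamma)^2+K.$$
By induction from $T_0=0$, the right side is at most
$$\big((r+1)\gamma+\sqrt{rK}\big)^2+K\le\big((r+1)\gamma+\sqrt{(r+1)K}\big)^2.\qquad∎$$

### B.2 Kernel halving

Call a random vector $X$ *$\sigma$-sub-Gaussian on an event $E$* if
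$$\mathbb E[e^{\langle u,X\rangle};E]\le e^{\sigma^2\|u\|^2/2}\quad\text{for all }u\in\mathcal H.$$
Markov's inequality, applied to multiples of $u$, then gives
$$\Pr\big(\langle u,X\rangle>z\sigma\|u\|,\ E\big)\le e^{-z^2/2}\quad\text{for }z\ge0.\tag{7}$$
When $\sigma\|u\|=0$, the same argument shows that this probability is zero. We also use the lemma of Hoeffding (1963): if $|\eta|\le1$, then $\mathbb Ee^{c\eta}\le e^{c\,\mathbb E\eta+c^2/2}$ for all real $c$.

**Lemma B.2 (One halving).** Run Alg. 2 on a fixed list with every $b_i\le B$. Then $\psi_{s/2}$ is $\lambda B$-sub-Gaussian on an event of probability at least $1-se^{-\lambda^2/2}$.

*Proof.* Ignore pairs with $b_i=0$, since they change nothing. The numbers $a_i$, $\sigma_i$, and $\theta_i=b_i^2/a_i\in(0,1]$ are deterministic, and the update for $\sigma_i$ can be rewritten as
$$\sigma_i^2=\max\big\{\sigma_{i-1}^2,\ (1-\theta_i)^2\sigma_{i-1}^2+\theta_ia_i\big\}.\tag{8}$$
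The second entry is at most the convex combination $(1-\theta_i)\sigma_{i-1}^2+\theta_ia_i$. Since $\sigma_{i-1}\le\lambda B$ implies $a_i\le\lambda^2B^2$, induction gives $\sigma_i\le\lambda B$ for all $i$.

Let $E_i$ be the event that no clipping occurs through step $i$, that is, $|\langle\psi_{j-1},f_j\rangle|\le a_j$ for all $j\le i$. It is determined by $\eta_1,\dots,\eta_{i-1}$. We claim that $\psi_i$ is $\sigma_i$-sub-Gaussian on $E_i$. This is clear for $i=0$.

For $i\ge1$, write $u=u_\parallel+u_\perp$ with $u_\parallel$ parallel and $u_\perp$ orthogonal to $f_i$. Then $\langle u,f_i\rangle f_i/a_i=\theta_iu_\parallel$ and $\langle u,f_i\rangle^2=\theta_ia_i\|u_\parallel\|^2$. On $E_i$, Hoeffding's lemma therefore gives
$$\mathbb E\big[e^{\langle u,\psi_i\rangle}\mid\eta_1,\dots,\eta_{i-1}\big]\le\exp\Big(\big\langle u_\perp+(1-\theta_i)u_\parallel,\ \psi_{i-1}\big\rangle+\tfrac12\theta_ia_i\|u_\parallel\|^2\Big).$$
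Integrate over $E_i$. The right side is positive, so we may enlarge $E_i$ to $E_{i-1}$ there and apply the induction hypothesis:
$$\mathbb E[e^{\langle u,\psi_i\rangle};E_i]\le\exp\Big(\tfrac12\sigma_{i-1}^2\|u_\perp\|^2+\tfrac12\big[(1-\theta_i)^2\sigma_{i-1}^2+\theta_ia_i\big]\|u_\parallel\|^2\Big).$$
By (8), this is at most $e^{\sigma_i^2\|u\|^2/2}$, which proves the claim.

Since $a_i\ge\lambda\sigma_{i-1}\|f_i\|$, (7) with $u=\pm f_i$ gives $\Pr(E_{i-1}\setminus E_i)\le2e^{-\lambda^2/2}$. Summing over the $s/2$ steps shows that $E_{s/2}$ is the required event. ∎

### B.3 Proof of Thm. 3: Excess MMD of SKT

**Step 1. Follow one branch of the split.** Keep the first half in each round. Let $\mu_j$ be the average of $\varphi$ over the list after $j$ rounds, so that $\mu_0=T_N/N$, and put $v=\mu_0-\mu_t$. Selecting the best list and swapping points cannot increase MMD. Lem. B.1 thus gives
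$$\mathrm{MMD}(w_{\mathrm{SKT}})\le\|\mu_t\|\le\gamma+\sqrt{K/n}+\|v\|.\tag{9}$$
If $t=0$, then $v=0$ and (2) follows. Assume $t\ge1$.

Round $j$ halves a list of length $s_j=m2^{t-j+1}$. Its final $\psi$ is the sum of $\varphi$ over the second half minus the sum over the first, so $\mu_{j-1}-\mu_j=\psi/s_j$. In every round we may take $B=2\sqrt K$, and $\lambda^2\le2L$ for $L=\log(8n^2/\delta)$. By Lem. B.2, conditionally on the earlier rounds, $\mu_{j-1}-\mu_j$ is $(\sqrt{8KL}/s_j)$-sub-Gaussian on an event of probability at least $1-\delta/(2t)$.

Let $E$ be the intersection of these events, so that $\Pr(E)\ge1-\delta/2$. Taking conditional expectations from the last round to the first multiplies the exponential bounds. Since $\sum_js_j^{-2}\le1/(3m^2)$, the vector $v$ is $\tau$-sub-Gaussian on $E$ with $\tau=\sqrt{3KL}/m$.

**Step 2. Take a union bound over a cover.** Let $\mathcal C$ be a cover of size $\mathcal N=\mathcal N(R_n,\varepsilon)$. For $h\in\mathcal H$, the number $\langle h,v\rangle$ is a difference of two averages of $h$ over input points. Therefore
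$$\|v\|=\sup_{h\in\mathcal B}\langle h,v\rangle\le2\varepsilon+\max_{h\in\mathcal C}\langle h,v\rangle.$$
By (7), the probability that $E$ holds and this maximum exceeds $\tau\sqrt{2\log(2\mathcal N/\delta)}$ is at most $\delta/2$. Together with (9), this proves (2).

For (3), take $\varepsilon=1/(2m)$. Then $L=O(\log n\cdot\log(e/\delta))$, and Assumption 2 gives $\log(2\mathcal N/\delta)=O(R_n^\beta G_m^\alpha\log(e/\delta))$. Since $R_n^\beta G_m^\alpha\ge1$, the first and third terms of (2) have the required order. So does $2\varepsilon=1/m$, because the nondecreasing sequence $K_n$ is eventually bounded away from zero. The only exception is $K_n\equiv0$, in which case every MMD is zero.

**Step 3. Count operations.** Store $\langle T,\varphi(x_i)\rangle$ for all $i\le n$, where $T$ is the sum of $\varphi$ over the current list. Each greedy selection or swap then costs $O(nd_k)$, and there are $O(n)$ of them. Halving $s$ points costs $O(s^2d_k)$, so splitting costs $\sum_j2^{j-1}O(s_j^2d_k)=O(N^2d_k)$. Comparing the $N/m$ candidate lists costs $O(Nmd_k)$. Since $N<2n$, the total is $O(n^2d_k)$. ∎
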